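# Hierarchical Secure Aggregation with Changing Security Constraints: The Cost of Topping Up Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical secure aggregation (HSA) with heterogeneous security constraints, a dealer saves randomness by tailoring the keys to the protected sets, the collusion sets, and the assignment of users to relays. We ask what it costs to change these after the keys have been issued. The dealer may top up the keys, but a colluding user reveals everything it has ever received.

For a single upgrade between two threshold policies in a network with large clusters, we find the exact region of source key rates. The two stages can both be optimal only if there is no collusion. For arbitrary sequences of changes, we compare the dealer's total rate with the optimal rate $R$ of a dealer who knows the changes in advance. If each of the $K$ users is individually protected, the best possible ratio tends to $e$ as $K$ grows. In general, the optimal worst-case total rate is
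$$\Theta\big(\min\{K,\;R^2\ln K/\ln(R+1)\}\big),$$
so the best ratio is $\Theta(\sqrt K)$. A loss of this order occurs even when the security constraints are fixed and users merely move between relays. The converses hold for all schemes, and the matching schemes are linear and communication-optimal.

## I. Introduction

Secure aggregation lets a server add the users' inputs, such as model updates in federated learning, without learning the inputs themselves. Perfect security requires correlated keys. Their joint size per input symbol is called the source key rate. Zhao and Sun [2] showed that this rate is $K-1$ in a star network. Zhang et al. [3] determined it for HSA, where clusters of users reach the server through relays that must also be kept ignorant.

The rate can be much smaller when only specified sets of inputs must be hidden from specified coalitions. Li, Zhao and Sun [4] solved this problem for star networks. Li, Zhang, Lv, Fan, Chen and Caire [1] formulated it for HSA, where the answer also depends on which users share a relay. Decentralized and multi-server versions appear in [5], [6].

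These works fix the constraints and the network before the keys are drawn. Keys, however, are stored until they are needed. In the meantime a user may ask for protection, another may cease to be trusted, and a third may be handed over to a different relay. This suggests a question that, to our knowledge, has not been studied:

> *How much randomness is needed to keep the keys adequate while the security constraints tighten and the users move?*

A user who later colludes cannot be assumed to have erased its old key. Every top-up therefore strengthens the coalitions as well. A converse must also allow the dealer to hedge against future changes, to leave spare randomness with the users, and to code new keys jointly with old ones.

The question is analogous to successive refinement in source coding [7]. Its closest relatives concern secret sharing: disenrollment and threshold updates [8], [9], the dealer's randomness in dynamic threshold schemes [10], and on-line and evolving schemes [11], [12]. Those works treat updates by broadcast after a setup phase, or share sizes for arriving participants. We compare the accumulated randomness of zero-sum keys with the static optimum at every stage.

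### A. Summary of Contributions

- We find the exact two-stage rate region for threshold policies in networks with large clusters (Theorem 1).
- We show that the optimal competitive ratio tends to $e$ when every user is individually protected (Theorem 2).
- For arbitrary heterogeneous constraints, we determine the worst-case cost within absolute constant factors, simultaneously in $K$ and in the static rate (Theorem 3).

Several tools are borrowed. Lemmas 1 and 5 use static entropy arguments of [1], [4]. Lemma 2 is a form of the inequality behind Han's dual total correlation [13], whose monotonicity under local processing is known [14]. The scheme of Theorem 2 time-shares the randomized online bidding strategy [15]. The scheme of Theorem 3 uses multiplicative reweighting as in [16], [17].

*Notation.* We write $[n]=\{1,\dots,n\}$ and $Z_A=(Z_k)_{k\in A}$. For a weight vector $\mu$, we write $\mu(A)=\sum_{k\in A}\mu_k$. Entropies are in $q$-ary units.

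## II. Problem Statement

### A. Network Model

We use the model of [1]. A set $\mathcal K$ of $K\ge3$ users is partitioned into nonempty clusters $\mathcal K_1,\dots,\mathcal K_U$, one for each of $U\ge2$ relays. User $k$ holds an input $W_k\in\mathbb F_q^L$ and a key $Z_k$. The inputs are uniform, mutually independent, and independent of the keys. The keys are functions of a source key $Z_\Sigma$.

User $k$ sends a function $X_k$ of $(W_k,Z_k)$ to its relay. Relay $u$ sends a function $Y_u$ of $X_{\mathcal K_u}$ to the server. The server must recover $W_\Sigma=\sum_kW_k$ from $Y_{[U]}$.

### B. Security Model

A *policy* consists of a family $\mathbf S$ of protected sets and a family $\mathbf T$ of collusion sets, both nonempty and closed under taking subsets. The set $P=\bigcup_{S\in\mathbf S}S$ of *protected users* is assumed nonempty. For all $S\in\mathbf S$, $T\in\mathbf T$ and $u\in[U]$, we require
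$$I(X_{\mathcal K_u};W_S\mid W_T,Z_T)=0,\qquad I(Y_{[U]};W_S\mid W_\Sigma,W_T,Z_T)=0.\tag{1}$$

A *configuration* is a clustering together with a policy. We exclude the infeasible case, identified in [1], in which some nonempty $S\in\mathbf S$ lies in one cluster and $\mathcal K\setminus S\in\mathbf T$. Keys *serve* a configuration if some choice of message functions satisfies recovery and (1).

**Definition 1 (History).** A history is a sequence of distinct configurations on $\mathcal K$ with $\mathbf S_1\subseteq\mathbf S_2\subseteq\cdots$ and $\mathbf T_1\subseteq\mathbf T_2\subseteq\cdots$. The clusterings are arbitrary. The protected users at stage $j$ form the set $P_j$.

**Definition 2 (Strategy).** A strategy fixes $L$ and starts with empty keys. At stage $j$, as a function of the first $j$ configurations, it extends the source key to $Z_\Sigma^j$ and the users' keys to $Z_k^j$. The keys $Z^j_{\mathcal K}$ must be functions of $Z^j_\Sigma$ and must serve configuration $j$.

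In particular, $Z_k^j$ contains $Z_k^{j-1}$, and colluders reveal all of $Z_T^j$. The keys are spent on one aggregation, which may be called at any stage.

**Performance Metrics.** Let $r_j$ be the number of symbols in $Z_\Sigma^j$ divided by $L$. Let $R_j^*$ be the infimum source key rate of a single key assignment that serves configurations $1,\dots,j$. If the clustering is fixed, $R_j^*$ is the optimal rate of [1] for the current policy. The *competitive ratio* of a strategy is the largest value of $r_j/R_j^*$ over histories and stages.

Our converses allow messages of any length. Our schemes use messages of $L$ symbols on both hops, which is optimal [1].

### C. Auxiliary Definitions

**Definition 3 (Test).** A test $(B_1,\dots,B_m;T)$ of a configuration consists of a set $T\in\mathbf T$ and $m\ge1$ disjoint nonempty blocks. Their union $B$ must belong to $\mathbf S$ and be disjoint from $T$, and the *neutral set*
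$$N=\mathcal K\setminus(B\cup T)$$
must be nonempty. In addition, one of the following must hold:

- *Relay test:* the blocks are single users from one cluster.
- *Server test:* each block equals $\mathcal K_u\setminus T$ for some $u$.

The test is *covering* if $N$ contains no protected user of that configuration.

In all our schemes, user $k$ computes a mask $M_k\in\mathbb F_q^L$ from its key, and
$$\sum_kM_k=0,\qquad X_k=W_k+M_k,\qquad Y_u=\sum_{k\in\mathcal K_u}X_k.\tag{2}$$

**Definition 4 (Passing a test).** The masks pass a test if the $m$ block sums $\sum_{k\in B_i}M_k$ are jointly uniform and independent of $Z_T$.

Section VII shows that masks passing all tests serve the configuration. If the masks are a sum of independently generated zero-sum components, it suffices that one component passes each test.

## III. Main Results

The *$(s,t)$-threshold policy* protects every set of at most $s$ users against every set of at most $t$ users.

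**Theorem 1.** *Suppose the $(s_1,t_1)$-threshold policy is followed by a different $(s_2,t_2)$-threshold policy, where $1\le s_1\le s_2$ and $0\le t_1\le t_2$. Suppose the clustering is fixed and two clusters have at least $s_2+t_2$ users each. Put $R_i=s_i+t_i$ and $\theta=\min\{t_2,R_1\}$. Then $R_i^*=R_i$, and the closure of the set of achievable pairs $(r_1,r_2)$ is given by*
$$r_1\ge R_1,\qquad r_2\ge r_1,\qquad \theta r_1+(R_2-\theta)r_2\ge R_2^2.\tag{3}$$

**Remark 1.** The pair $(R_1,R_2)$ is achievable if and only if $t_2=0$. This remains true for a dealer who knows both policies from the start.

**Theorem 2.** *Consider histories with $P_1=\mathcal K$. For every $\varepsilon>0$, some strategy has competitive ratio at most $e+\varepsilon$. Every strategy has ratio at least $e-O(1/\ln K)$, even for an arbitrary fixed clustering and threshold policies.*

**Remark 2.** Deterministic online bidding has optimal ratio $4$, and randomization lowers it to $e$ [15]. A dealer can imitate the randomization by splitting the inputs. The converse shows that coding across stages gains nothing more asymptotically.

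For general histories, define
$$\Phi(K,R)=\min\Big\{K,\ \frac{R^2\ln K}{\ln(R+1)}\Big\}.$$

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold.*

1. *One strategy achieves $r_j\le C\,\Phi(K,R_j^*)$ at every stage of every history.*
2. *For every integer $R\ge1$, every clustering, and every strategy, some history in which only $\mathbf T$ changes ends with $R_n^*\le R$ and $r_n\ge c\,\Phi(K,R)$.*
3. *Let $p\ge1$ be an integer with $p(p+3)\le K$. There is a fixed policy such that, for every strategy, some history of single-user handovers in a three-relay network ends with $R_n^*\le3p-1$ and $r_n\ge p^2/2$.*

*Consequently, the optimal competitive ratio is $\Theta(\sqrt K)$.*

For the last assertion, note that $\Phi(K,R)\le2\sqrt K\,R$, because $R/\ln(R+1)$ is increasing. The lower bound follows from part 2 with $R=\lfloor\sqrt K\rfloor$.

The theorems have the following implications.

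1. Changes need not increase the communication rates.
2. Unprotected users allow small static key rates in [1], [4], but these savings are fragile. Without such users, changes cost a constant factor. With them, changes can square the key rate.
3. Mobility alone can erase the savings. In part 3, about $\sqrt K$ handovers force a rate of order $K$, the cost of protecting everything, although a rate of order $\sqrt K$ suffices in hindsight.

The proofs do not use the rate formulas of [1], and they include the regime in which [1] leaves a gap.

## IV. Proof of Theorem 1

### A. An Illustrative Example

**Example 1.** Upgrade from $(s,t)=(1,1)$ to $(2,1)$. The static rates are $2$ and $3$. Suppose each user first receives one generic combination of two source symbols. After the upgrade, a protected pair facing one colluder is one key symbol short.

Giving every user half a fresh symbol repairs this. The colluder also receives half a symbol, so the top-up costs $3/2$ and $r_2=7/2$. Here (3) reads $r_1+2r_2\ge9$, so this is optimal.

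### B. General Converse Proof

We first state the static bounds in the form we need; compare [1, Lemmas 2–4].

**Lemma 1.** *If the keys serve a configuration, then every test satisfies*
$$H(Z_B\mid Z_T)\ge mL,\qquad I(Z_B;Z_N\mid Z_T)\ge L,\tag{4}$$
*and every $T\in\mathbf T$ satisfies $H(Z_T)\ge|T\cap P|L$.*

*Proof.* Let $V_i$ be the message associated with block $B_i$: the user's message in a relay test, and the relay's message in a server test. Put $V=V_{[m]}$ and $E=(W_T,Z_T)$. Then $V$ is a function of $(W_B,Z_B,E)$.

By (1), $I(V;W_B\mid E)=0$. For a server test this uses $N\ne\emptyset$, which makes $W_\Sigma$ independent of $(W_{B\cup T},Z_{\mathcal K})$.

All relay messages can be computed from $V_i$, $W_{\mathcal K\setminus B_i}$ and $Z_{\mathcal K}$. By recovery, so can $\sum_{k\in B_i}W_k$. The inputs outside $B_i\cup T$ are independent of all the other variables involved, so this sum is already a function of $(V_i,W_T,Z_{\mathcal K})$. Hence
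$$mL\le I(W_B;V\mid W_T,Z_{\mathcal K})=I(W_B;V\mid Z_B,E)\le I(W_B;V,Z_B\mid E)\le H(Z_B\mid Z_T).$$

Similarly, $(V,W_N,Z_N,E)$ determines $\sum_{k\in B}W_k$. Therefore
$$\begin{aligned}L&\le I(W_B;V,W_N,Z_N\mid E)=I(W_B;W_N,Z_N\mid V,E)\\&\le I(W_B,Z_B;W_N,Z_N\mid E)=I(Z_B;Z_N\mid Z_T).\end{aligned}$$

Finally, $(\{k\};T\setminus\{k\})$ is a relay test for each $k\in T\cap P$. The last claim follows from (4) and the chain rule. ∎

The next lemma uses the fact that keys only grow. For $D\subseteq A\subseteq\mathcal K$, define
$$h_j(A)=\frac{H(Z_A^j)}{L},\qquad\delta_j(A)=h_j(A)-h_{j-1}(A),\qquad\alpha_j(D,A)=\frac{H(Z_D^j\mid Z^j_{A\setminus D},Z_A^{j-1})}{L}.$$
We also write $h_j(D\mid A')=h_j(D\cup A')-h_j(A')$. Note that $h_j(A)\le r_j$.

**Lemma 2.** *For $D\subseteq A$, and for pairwise disjoint $D_1,D_2,\ldots\subseteq A$,*
$$\delta_j(A)-\delta_j(A\setminus D)\le\alpha_j(D,A),\qquad\sum_l\alpha_j(D_l,A)\le\delta_j(A).\tag{5}$$

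*Proof.* Since new keys contain old keys,
$$\begin{aligned}H(Z_D^j\mid Z^j_{A\setminus D})&=H(Z_D^{j-1}\mid Z^j_{A\setminus D})+L\alpha_j(D,A)\\&\le H(Z_D^{j-1}\mid Z^{j-1}_{A\setminus D})+L\alpha_j(D,A).\end{aligned}$$
This is the first inequality. For the second, expand $L\delta_j(A)=H(Z_A^j\mid Z_A^{j-1})$ by the chain rule along the sets $D_l$, and add conditioning to each term. ∎

**Corollary 1.** *Fix $A_0\subseteq\mathcal K$, and let $f_j(\ell)$ be the average of $h_j$ over the $\ell$-subsets of $A_0$. Then $(f_j(\ell)-f_{j-1}(\ell))/\ell$ is nonincreasing in $\ell\ge1$.*

*Proof.* Apply (5) to the singletons of an $\ell$-set $A$. This gives $(\ell-1)\delta_j(A)\le\sum_{k\in A}\delta_j(A\setminus\{k\})$. Now average over $A$. ∎

To prove the converse, let $A_0$ consist of $R_2$ users of one cluster. Relay tests and Lemma 1 give $f_i(R_i)\ge R_i$. Thus $r_1\ge R_1$, and the same argument gives $R_i^*\ge R_i$. The bound $r_2\ge r_1$ is immediate.

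Since $\theta\le R_1$, Corollary 1 with $j=1$ gives $f_1(\theta)\ge\theta$. At stage 2, Lemma 1 gives $f_2(\ell+1)-f_2(\ell)\ge1$ for $\ell<t_2$, and $f_2(R_2)-f_2(t_2)\ge s_2$. Using $\theta\le t_2$ and then Corollary 1 with $j=2$, we obtain
$$f_2(R_2)\ge R_2-\theta+f_2(\theta)\ge R_2+\frac{\theta}{R_2}\big(f_2(R_2)-f_1(R_2)\big).$$
Rearranging and using $f_i(R_2)\le r_i$ proves (3).

### C. General Achievable Scheme

All our schemes group input symbols into elements of a large extension field $\mathbb F$ of $\mathbb F_q$. This changes neither sums nor rates. Over such a field, any of the finite collections of nonzero polynomials below can be made nonzero simultaneously.

For given $K$ there are finitely many histories, and all splitting fractions will be rational. Each strategy can therefore fix $\mathbb F$ and $L$ in advance.

**Lemma 3.** *For every integer $x\ge1$ and large enough $\mathbb F$, there are vectors $g_k\in\mathbb F^x$ with $\sum_kg_k=0$ and the following property. For any collection of at most $x$ disjoint nonempty sets whose union is not $\mathcal K$, the sums of the $g_k$ over these sets are linearly independent.*

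*Proof.* For one such collection, we can make the sums distinct unit vectors and let a user outside the union cancel the total. So a suitable minor is a nonzero polynomial on the space of zero-sum tuples. Choose a tuple at which all these minors are nonzero. ∎

A *generic layer of dimension $x$* draws a fresh uniform $\xi\in\mathbb F^x$ for each input symbol and gives user $k$ the mask $\langle g_k,\xi\rangle$. It has rate $x$ and passes every test with $m+|T|\le x$. This proves $R_i^*=R_i$ and achieves $(r_1,r_2)=(R_2,R_2)$.

By time sharing and by adding unused source symbols, it remains to achieve the other corner of (3). Start with a generic layer of dimension $R_1$.

*Case $t_2\ge R_1$.* The corner is $(R_1,R_1+R_2)$. Add a generic layer of dimension $R_2$.

*Case $t_2<R_1$.* Put $s=s_2$ and $\Delta=R_2-R_1$, so that $1\le\Delta<s$. The corner is $(R_1,\,R_1+\Delta R_2/s)$. Let each input consist of $s$ symbols of $\mathbb F$. It suffices to make $M_B$ uniform given $Z_T^2$ for all disjoint $B,T$ with $|B|=s$ and $|T|=t_2$.

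Condition on the old keys of $T$. In each symbol position, the old masks of $B$ are uniform on a coset of a code $\mathcal C\subseteq\mathbb F^B$ of dimension $s-\Delta$. By Lemma 3, any $s-\Delta$ coordinates of a codeword can be prescribed.

User $k$ will receive $\eta_k\in\mathbb F^\Delta$ and add $G_k\eta_k$ to its mask, where $G_k\in\mathbb F^{s\times\Delta}$. We choose these matrices so that:

- (a) $\mathcal C^s+\bigoplus_{k\in B}\operatorname{im}G_k=\mathbb F^{B\times s}$ for all such $B,T$;
- (b) the columns of any $s$ of the matrices span $\mathbb F^s$.

Each instance of (a) or (b) is a full-rank condition on the matrices of $s$ users. It holds if the $i$-th of these matrices selects positions $i,\dots,i+\Delta-1$ modulo $s$. Indeed, every position is then selected by exactly $\Delta$ users, and $\mathcal C$ supplies the other $s-\Delta$ coordinates. Hence all the conditions can be met simultaneously.

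Let $\mathcal E=\{(\eta_k):\sum_kG_k\eta_k=0\}$. By (b) and $K\ge R_2+s$, the projection of $\mathcal E$ to the coordinates of any $R_2$ users is onto. We can therefore choose a linear map $\mathbb F^{\Delta R_2}\to\mathcal E$ whose composition with each such projection is invertible. Apply it to $\Delta R_2$ fresh uniform symbols.

Now $\eta_B$ is uniform given $\eta_T$, so (a) makes $M_B$ uniform given $Z_T^2$. The added rate is $\Delta R_2/s$. ∎

## V. Proof of Theorem 2

### A. General Converse Proof

At stage $n\in[K-1]$, use the $(1,n-1)$-threshold policy. Lemma 1 and a generic layer show that $R_n^*=n$. Suppose that $r_n\le\gamma n$ for all $n$. We may assume $\gamma\le e$.

Take $A_0=\mathcal K$ in Corollary 1, and put
$$a_n=\frac{f_n(n)}{n},\qquad u_n(\ell)=\frac{f_n(\ell)-f_{n-1}(\ell)}{\ell}.$$
By Lemma 1, $f_n(\ell)-f_n(\ell-1)\ge1$ for $1\le\ell\le n$. Hence $1\le a_n\le\gamma$, and for $n\ge2$,
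$$u_n(n-1)\le\frac{na_n-1}{n-1}-a_{n-1}=a_n-a_{n-1}+\frac{a_n-1}{n-1}.\tag{6}$$

Let $n<\ell\le K-1$. Each $u_i$ is nonincreasing, so
$$a_\ell=\frac{f_n(\ell)}{\ell}+\sum_{i=n+1}^{\ell}u_i(\ell)\le\frac{\gamma n}{\ell}+\sum_{i=n+1}^{\ell}u_i(i-1).$$
Substituting (6) and telescoping gives
$$a_n\le\frac{\gamma n}{\ell}+\sum_{i=n+1}^{\ell}\frac{a_i-1}{i-1}.\tag{7}$$

Put $n_0=\lceil\sqrt K\rceil$. For $n_0\le n\le(K-1)/e$, choose $\ell=\lfloor e(n-1)\rfloor+1$. Then $n<\ell\le en$ and
$$\sum_{i=n+1}^\ell\frac1{i-1}\le\ln\frac{\ell-1}{n-1}\le1.$$
Since $\ell>e(n-1)$, (7) shows that some $i$ with $n<i\le en$ satisfies
$$a_i\ge a_n+\kappa,\qquad\text{where }\kappa=1-\frac{\gamma n_0}{e(n_0-1)}.$$

Starting from $n_0$, we can repeat this step $J=\lfloor\ln((K-1)/n_0)\rfloor$ times. All $a_i$ lie in $[1,e]$, so $J\kappa\le2$. Thus, for large $K$,
$$\gamma\ge e\,(1-1/n_0)(1-2/J)=e-O(1/\ln K).$$

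### B. General Achievable Scheme

Let $\rho_j$ be the largest value of $m+|T|$ over the tests of stages $1,\dots,j$. All users are protected, so Lemma 1 gives $\rho_j\le R_j^*$.

Split the inputs into $d$ equal parts. Part $l\in\{0,\dots,d-1\}$ has the thresholds $e^{i+l/d}$ for integers $i\ge0$. At stage $j$, it uses a generic layer whose dimension is the integer part of its smallest threshold that is at least $\rho_j$. A fresh layer is issued whenever this threshold changes. Since $\rho_j$ is an integer, every test is passed.

The thresholds used up to stage $j$ are distinct powers of $e^{1/d}$, each less than $e\rho_j$. Each applies to a fraction $1/d$ of the input. Therefore
$$r_j\le\frac{e\rho_j}{d\,(1-e^{-1/d})},$$
which is at most $(e+\varepsilon)R_j^*$ for large $d$. ∎

## VI. Proof of Theorem 3

A *zero-sum sharing on a set $A$* gives the members of $A$ vectors that are uniform subject to summing to zero. With vectors as long as the input, it has rate $|A|-1$. It passes every test with $B\subseteq A$ and $N\cap A\neq\emptyset$.

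### A. The Handover Example

**Example 2.** Take users $a_1,\dots,a_p,b_1,\dots,b_p$, and let $G$ be the set of remaining users, so that $|G|\ge p(p+1)$. The maximal protected sets are the pairs $\{a_l,b_l\}$. The maximal collusion sets are
$$\mathcal K\setminus\{a_l,b_l,v\},\qquad l\in[p],\ v\in G.$$

At stage $j\in[p]$, relay 1 serves $a_1,\dots,a_p$, relay 3 serves distinct users $v_1,\dots,v_j\in G$, and relay 2 serves everyone else. Each new stage thus hands one user over from relay 2 to relay 3.

In hindsight, a zero-sum sharing on $A=\{a_l,b_l,v_l:l\in[p]\}$ serves all stages. To see this, take a test whose collusion set avoids $\{a_l,b_l,v\}$.

- If $B\ne\{a_l,b_l\}$, then $N$ contains $a_l$ or $b_l$.
- If $B=\{a_l,b_l\}$, the test is a server test with $\mathcal K_2\setminus T=\{b_l\}$. Then $v$ is served by relay 3, so $v\in N\cap A$.

Hence $R_p^*\le3p-1$.

On the other hand, moving $v_j$ creates the server tests $(\{a_l\},\{b_l\};\mathcal K\setminus\{a_l,b_l,v_j\})$ for all $l\in[p]$. In the terminology of [1], $v_j$ enters the implicit security set. By (4), it must now share secret correlation with each of the $p$ pairs. The next lemma shows that this is expensive, whether it is arranged beforehand or afterwards.

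### B. General Converse Proof

Fix integers $p,J\ge1$. Take $p$ nonempty *targets* $D_1,\dots,D_p\subseteq\mathcal K$ and $p$ *groups* of $(p+1)^J$ users each, all pairwise disjoint. Split each group recursively into $p+1$ equal parts, down to singletons.

Each group has a *current set*, initially the whole group. There are $n=pJ$ stages, and each group is visited $J$ times in a fixed order. At stage $j$, the current set of the visited group is replaced by a uniformly random one of its $p+1$ parts. Call this part $N_j$.

**Lemma 4.** *Suppose the design of the keys through stage $j$ depends only on $N_1,\dots,N_j$. Suppose also that, for every outcome and all $j,l$,*
$$I\big(Z^j_{D_l};Z^j_{N_j}\mid Z^j_{\mathcal K\setminus(D_l\cup N_j)}\big)\ge L.\tag{8}$$
*Then $\mathbb E[r_n]\ge p^2J/2$.*

*Proof.* First fix an outcome. For a set $A$ containing all the targets, define
$$\Psi_j(A)=h_j(A)-\sum_{l=1}^ph_j(D_l\mid A\setminus D_l).$$
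By Lemma 2, $\Psi_j(A)$ is nondecreasing in $j$. Moreover, $\Psi_0=0$ and $\Psi_n(\mathcal K)\le r_n$.

For $N$ disjoint from the targets, put $\Gamma_j(N)=\Psi_j(\mathcal K)-\Psi_j(\mathcal K\setminus N)$. Expanding gives
$$\Gamma_j(N)=h_j(N\mid\mathcal K\setminus N)+\frac1L\sum_lI\big(Z^j_{D_l};Z_N^j\mid Z^j_{\mathcal K\setminus(D_l\cup N)}\big).\tag{9}$$
The $l$-th mutual information, divided by $L$, equals $h_j(N\mid\mathcal K\setminus(D_l\cup N))-h_j(N\mid\mathcal K\setminus N)$. Since $p\ge1$,
$$\Gamma_j(N)\le\sum_lh_j\big(N\mid\mathcal K\setminus(D_l\cup N)\big)\le\sum_l\sum_{i\le j}\alpha_i(N,\mathcal K\setminus D_l).\tag{10}$$
The last step sums the first inequality of (5) over the stages.

By (8), (9), and the monotonicity of $\Psi$ at the set $\mathcal K\setminus N_j$,
$$p\le\Gamma_j(N_j)\le\Psi_j(\mathcal K)-\Psi_{j-1}(\mathcal K)+\Gamma_{j-1}(N_j).$$
Summing over $j$ and applying (10), we obtain
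$$pn\le r_n+\sum_l\sum_i\sum_{j>i}\alpha_i(N_j,\mathcal K\setminus D_l).\tag{11}$$

The triple sum measures what was prepared before the relevant set $N_j$ was known. To bound it, fix $l$ and $i$ and condition on $N_1,\dots,N_i$. This fixes the function $\alpha_i$.

For $d\ge1$, consider all parts lying $d$ levels below the current sets. These parts are pairwise disjoint, and each is chosen later with probability $(p+1)^{-d}$. The second inequality of (5) gives
$$\mathbb E\Big[\sum_{j>i}\alpha_i(N_j,\mathcal K\setminus D_l)\,\Big|\,N_1,\dots,N_i\Big]\le\sum_{d\ge1}\frac{\delta_i(\mathcal K\setminus D_l)}{(p+1)^d}=\frac{\delta_i(\mathcal K\setminus D_l)}p.$$

For each $l$ we have $\sum_i\delta_i(\mathcal K\setminus D_l)\le r_n$. So the triple sum in (11) has expectation at most $\mathbb E[r_n]$, and $pn\le2\,\mathbb E[r_n]$. ∎

*Proof of part 3.* In Example 2, take $J=1$, $D_l=\{a_l,b_l\}$, groups inside $G$, and $\{v_j\}=N_j$. Lemma 1 gives (8). Hence some outcome has $r_p\ge p^2/2$.

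*Proof of part 2.* Suppose $p+p(p+1)^J\le K$. Let the targets be single users, and let them be the only nonempty protected sets. Let $\mathbf T_j$ consist of all subsets of the sets
$$\mathcal K\setminus(D_l\cup N_i),\qquad l\in[p],\ i\le j.$$
Each collusion set omits at least two users, so these configurations are feasible for every clustering. Relay tests give (8). Hence some outcome has $r_n\ge p^2J/2$.

The neutral set of every test contains some $N_i$, and therefore the final singleton of some group. So a zero-sum sharing on the $p$ targets and the $p$ final singletons passes all tests. Thus $R_n^*\le2p-1$.

Now let $p$ be the largest integer with $p\le\lceil R/2\rceil$ and $p(p+2)\le K$, and take $J\ge1$ as large as possible. Then $R_n^*\le R$.

If $p<\lceil R/2\rceil$, then $K<(p+1)(p+3)\le8p^2$, so $r_n\ge K/16$. Otherwise $p\ge R/2$. The maximality of $J$ gives $K<(p+1)^{J+2}\le(p+1)^{3J}$, and so
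$$r_n\ge\frac{R^2\ln K}{24\ln(R+1)}.\qquad∎$$

### C. General Achievable Scheme

We need only two properties of the static optimum.

**Lemma 5.** *Let $x\ge R_j^*$ be an integer. Then:*

- *(i) Every test of stages $1,\dots,j$ satisfies $m+|T\cap P_j|\le x$.*
- *(ii) There are weights $\beta_k\ge0$ with $\beta(\mathcal K)\le2x$ such that $\beta(N)\ge1$ for every covering test of stages $1,\dots,j$.*

*Proof.* Take keys of rate $r$ that serve all these stages. Every earlier collusion set lies in $\mathbf T_j$. Lemma 1 therefore gives
$$rL\ge H(Z_T)+H(Z_B\mid Z_T)\ge(|T\cap P_j|+m)L,$$
and (i) follows by letting $r$ approach $R_j^*$.

For (ii), order the users outside $P_j$. For each of them, let $\beta_kL$ be the entropy of $Z_k$ given the keys of its predecessors. These weights total at most $r$. Next, list $P_j$ in order of first protection. Let $Q$ be the last $\min\{x,|P_j|\}$ users of the list. Give weight $1$ to each user of $Q$ and weight $0$ to the rest of $P_j$.

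Consider a covering test of stage $i\le j$. If $N\cap P_j=\emptyset$, then every user outside $P_j\cup N$ lies in $T$. Hence $\beta(N)L\ge H(Z_N\mid Z_T)\ge L$ by (4).

Otherwise, $N$ meets $P_j\setminus P_i$, which is a final segment of the list. If this segment lies in $Q$, then $N$ meets $Q$. If not, $Q$ lies in the segment and is disjoint from $B$. In that case $|Q|=x>|T\cap P_j|$, so again $N$ meets $Q$.

The minimum feasible total weight is thus at most $r+x$. Let $r$ approach $R_j^*$. ∎

At stage $j$, let $x$ be the least number in $\{4,16,64,\dots\}$ for which (i) and (ii) hold. It is nondecreasing in $j$, and $x\le4R_j^*$. Whenever $x$ changes, the dealer begins a new *phase* with fresh randomness, and earlier keys are no longer used in the masks.

Within a phase, the first $\min\{x,|P_j|\}$ users to have become protected are called *anchors*. Every test has an anchor outside $T$. This follows from (i) if there are $x$ anchors, and otherwise every member of $B$ is an anchor. The masks are the sum of two independent parts.

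**Part I: anchor layers.** Each anchor $a$ receives a fresh uniform $\xi_a\in\mathbb F^x$ per input symbol. Every other protected user $k$ receives the mask $\langle g_k,\xi_a\rangle$, with $g_k$ from Lemma 3. Users who become protected later receive theirs at that time. Anchor $a$ cancels the sum of the masks issued so far in its layer. Part I has rate at most $x^2$.

Fix a test of the current stage and an anchor $a\notin T$. The coalition knows $\xi_a$ only through the masks of $T\cap P_j$. We apply Lemma 3 and (i) in three cases.

- If $a\notin B$, apply the lemma to the blocks and the singletons of $T\cap P_j$. The layer passes the test.
- Suppose $a\in B$, say $a\in B_1$, and the test is not covering. Apply the lemma with $N\cap P_j$ in place of $B_1$. Since the layer sums to zero over $P_j$, it again passes the test.
- Suppose the test is covering, so that $a\in B$, say $a\in B_1$. The sums over $B_2,\dots,B_m$ are uniform given the keys of $T$. The total of all Part I masks over $B$ is determined by those keys.

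It therefore suffices that Part II make the total mask over $B$ uniform, given the keys of $T$, for every covering test.

**Part II: packets.** Let the input have $L'$ symbols of $\mathbb F$. A *packet of weight $w$ on $A$* is a fresh zero-sum sharing on $A$ with shares in $\mathbb F^{wL'}$. Its rate is at most $w|A|$. Each packet is assigned $wL'$ unused columns of a Vandermonde matrix with $L'$ rows. Each member adds to its mask the combination of these columns given by its share.

If a packet meets both $B$ and $N$, the sum of its shares over $B$ is uniform given the shares of $T$. Any $L'$ of the columns are independent. So it suffices to maintain the following property.

> **(★)** For every anchor $a$ and every covering test of the current stage, the packets that contain $a$ and meet $N$ have total weight at least $1$.

We issue packets through one operation. Given a set $Q$ and rational weights $\mu_k\ge0$, let $\pi(A)$ be the probability of obtaining the set $A$ when each user $k$ is included independently with probability $\min\{1,\mu_k\}$. The operation $\mathrm{Link}(Q,\mu)$ issues, for every $A$, a packet of weight $2\pi(A)$ on $Q\cup A$.

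Its rate is at most $2(|Q|+\mu(\mathcal K))$. For any set $N$, its packets that meet $N$ have total weight at least
$$2(1-e^{-\mu(N)})\ge\min\{1,\mu(N)\}.\tag{12}$$

A *tracker* with integer parameter $\lambda\ge2$ keeps a set $Q$ of client anchors and weights $\omega_k$, initially all equal to $1$. Put $\mu_k=4x\lambda\,\omega_k/\omega(\mathcal K)$. At each stage, the tracker performs its joins and then its updates.

- *Join.* When a set $Q'$ of anchors become clients, call $\mathrm{Link}(Q',\mu)$. This costs at most $2(|Q'|+4x\lambda)$.
- *Update.* While some current covering test has $\mu(N)<1$, call $\mathrm{Link}(Q,\lambda\mu\mathbf 1_N)$ and then multiply $\omega_k$ by $\lambda$ for all $k\in N$. Each update costs at most $2(|Q|+\lambda)$.

An update does not increase $\mu_k$ outside $N$, and multiplies it by at most $\lambda$ inside $N$. Hence, for each client, the weight vectors of the calls that included it in their first argument sum to at least the current $\mu$, coordinatewise. When the updates stop, (12) gives (★) for every client.

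To count the updates, note that each one multiplies $\omega(\mathcal K)$ by at most
$$1+\frac{\lambda-1}{4x\lambda}\le\lambda^{1/(4x)}.$$
After $\nu$ updates in the phase, (ii) implies that some user has been updated at least $\nu/(2x)$ times. So $\lambda^{\nu/(2x)}\le K\lambda^{\nu/(4x)}$, that is,
$$\nu\le\frac{4x\ln K}{\ln\lambda}.\tag{13}$$

A large $\lambda$ makes updates rare but joins expensive. We therefore run a *fine* tracker with $\lambda=2$ and a *coarse* tracker with $\lambda=\sqrt x$. New anchors join the fine tracker one at a time. Whenever it has $\sqrt x$ clients, they leave it and join the coarse tracker together. Every anchor is a client of one tracker, so (★) holds.

By (13), the costs in one phase are as follows.

| Operation | Number of times | Rate each time |
|---|---|---|
| Anchor layer | at most $x$ | $x$ |
| Fine join | at most $x$ | $O(x)$ |
| Fine update | $O(x\ln K)$ | $O(\sqrt x)$ |
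| Coarse join | at most $\sqrt x$ | $O(x^{3/2})$ |
| Coarse update | $O(x\ln K/\ln x)$ | $O(x)$ |

A generic layer of dimension $K-1$ passes every test, so $R_j^*<K$ and $x<4K$. A phase therefore costs $O(x^2\ln K/\ln x)$. These bounds grow geometrically over the phases, and hence
$$r_j=O\Big(\frac{(R_j^*)^2\ln K}{\ln(R_j^*+1)}\Big).$$

Finally, if a stage would take the total rate above $K$, the dealer instead issues a generic layer of dimension $K-1$ and never tops up again. The total then stays below $2K$, which is less than twice the rate that would have been reached. This proves part 1. ∎

## VII. Proof of Security

It remains to justify Definition 4.

**Lemma 6.** *If the masks pass all tests of a configuration, then the messages (2) satisfy recovery and (1).*

*Proof.* Recovery holds because $\sum_uY_u=W_\Sigma$. For security, fix $S$ and $T$. We may replace $S$ by $S\setminus T$. Condition on $(W_{S\cup T},Z_T)$.

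*Relay security.* The messages from $\mathcal K_u\cap T$ are functions of $(W_T,Z_T)$. If $S\cap\mathcal K_u$ is nonempty, its users form a relay test, so their messages are jointly uniform. Each remaining message contains its own independent uniform input. The conditional law of $X_{\mathcal K_u}$ therefore does not depend on $W_S$.

*Server security.* Call a cluster *live* if it is not contained in $T$. The messages of the other clusters are functions of $(W_T,Z_T)$. Choose a live cluster $u_0$, containing a user outside $S\cup T$ if there is such a user.

The live clusters $u\ne u_0$ contained in $S\cup T$, if any, form a server test, because $\mathcal K_{u_0}\setminus T$ lies in its neutral set. Their messages are thus jointly uniform. Every other live cluster $u\neq u_0$ contributes its own independent uniform input to $Y_u$.

If $S\cup T=\mathcal K$, the conditioning fixes $W_\Sigma$. Otherwise, $W_\Sigma$ contains an independent uniform input from cluster $u_0$. In both cases, the messages of the live clusters other than $u_0$ remain jointly uniform given $W_\Sigma$.

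Since $Y_{u_0}=W_\Sigma-\sum_{u\ne u_0}Y_u$, the law of $Y_{[U]}$ given $(W_S,W_\Sigma,W_T,Z_T)$ does not depend on $W_S$. ∎

## VIII. Conclusion

We determined how much source key HSA needs when the constraints or the clustering change after key distribution. One threshold upgrade in a network with large clusters has the exact tradeoff (3). Arbitrary changes cost a factor of about $e$ when every user is protected. In general, the optimal worst-case rate is $\Theta(\Phi(K,R))$, and handovers alone can force the full $\Theta(\sqrt K)$ loss.

### A. Future Work

The constants in Theorem 3 are not matched, and its scheme uses very long inputs. It would be useful to know whether inputs of length polynomial in $K$ suffice. The exact rate region for three or more threshold stages also remains open, as does the two-stage region when the clusters are small enough for server tests to be binding.
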